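# Complete-Tree Space Represents Anti-Modular Networks at a Square-Root Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete-tree (CT) space averages the distances of $n$ trees and was proposed as a prior for hierarchically modular networks. We ask how many trees it needs for the opposite of a modular network, the complete bipartite graph $K_{a,a}$. The answer is $(1+o(1))\sqrt a$, whereas Euclidean, spherical, and hyperbolic spaces need $\Theta(a)$ dimensions. The reason is that hierarchies can cancel one another, on up to $(1+o(1))n^2$ points and no more. The lower bound holds for arbitrary trees, edge lengths, and node-dependent thresholds. We also find the effect of tree height up to a logarithmic factor. Finally, we use cancellation to subtract modules. It follows that every block pattern has either bounded or square-root dimension, and that every network on $v$ nodes can be represented exactly by $(1/2+o(1))\,v/\log_2 v$ trees. The constant $1/2$ is optimal.

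## 1. Introduction

A latent-space model for link prediction places nodes in a metric space and predicts links between nearby nodes. Gao et al. (2025) proposed the CT space for this purpose, because its symmetries are those of nested modules. Their expressivity theorem shows that complete trees can stand in for arbitrary trees, one coordinate at a time. It does not say what happens when the coordinates are averaged. Is an average of hierarchies still bound to be modular?

The natural test is $K_{a,a}$, in which every node must be closer to the whole opposite side than to any node on its own side. One tree cannot do this even for $a=2$, while $a$ trees can, by holding one perfect matching each.

Far fewer trees suffice. Each of the $q+1$ parallel classes of an affine plane divides $q^2$ points into modules, and together they cover every pair exactly once. Their average therefore has no modules at all. If one class is omitted, the members of each omitted module are pushed *apart*. So $q$ trees can produce repulsion on $q^2$ points. Our main theorem shows that no choice of tree shapes and weights does asymptotically better.

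Our contributions are as follows.

1. **Limit.** The CT dimension of $K_{a,a}$ is $(1+o(1))\sqrt a$. Moreover, a permutation-symmetric set of more than $(1+o(1))n^2$ points is symmetric in each tree separately.
2. **Comparison.** On large complete bipartite networks, $n$ sufficiently tall trees have approximation error $\Theta(n^{-2})$. The three constant-curvature spaces of dimension $n$ have error $\Theta(n^{-1})$.
3. **Construction.** Arbitrary signed block effects cost few trees. This yields a dichotomy for block patterns and the sharp worst-case dimension.

## 2. Related Work

### 2.1. Metric Spaces for Bipartite Networks

In Euclidean space, $K_{a,a}$ needs between $a$ and $1.5a$ dimensions (Maehara, 1984; 1991). The closest work to ours is David et al. (2018). They show that the dimension is $\Theta(\log a)$ in $\ell_p$ for $p>2$, and exactly $a$ in Hamming space over an unrestricted alphabet. The latter is the CT space of height one. Their lower bound combines an averaging inequality with the integrality of distances. We start from the same inequality, but integrality gives nothing when height is unrestricted. Karthik & Manurangsi (2019) use Reed–Solomon codes to embed dense, incomplete bipartite graphs in low dimension.

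### 2.2. Combinations of Trees and Partitions

The CT metric is a rescaling of the metric of Rosenbloom & Tsfasman (1997), and sums of hierarchies appear in Carroll & Pruzansky (1980). Two classical results bound exact cancellation. The inequality of Bose (1942) implies that a nontrivial resolvable design with $n$ parallel classes has at most $(n-1)^2$ points. The sunflower theorem of Deza (1973) gives a bound of order $(nh)^2$ for $n$ trees of height $h$ with unit edges. Our bound is independent of height and edge lengths, and it needs only inequalities between distances.

### 2.3. Representing Arbitrary Networks

Almost all graphs on $v$ nodes need $\Omega(v)$ Euclidean dimensions (Reiterman et al., 1989). Almost all are unions of $O(v/\log v)$ equivalence relations (Guo et al., 2023), which bounds their CT dimension. That route cannot cover every graph, since $K_{v/2,v/2}$ needs $v/2$ such relations. Our worst-case construction takes its encoding of neighborhoods from Lupanov (1956), and its balanced orientation of blocks from Krapivin et al. (2025).

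## 3. Preliminaries

We first define the dimension of a network, and then restate it in terms of weighted clusters.

### 3.1. Link Prediction as Thresholding

The CT space has branching number $b\ge2$, height $h\ge1$, and dimension $n$. In the notation of Gao et al., $h=k-1$. A point consists of $n$ words of length $h$ over $b$ letters. If $\ell$ denotes the length of the longest common prefix, then
$$d_{CT}(x,y)=1-\frac1{nh}\sum_{i=1}^n\ell(x_i,y_i).$$

**Definition 3.1. CT Dimension.** A metric space *realizes* a graph $G$ if there are a placement of the nodes and a threshold $\theta\ge0$ such that distinct nodes are linked exactly when their distance is at most $\theta$. We write $\dim_{CT}(G)$ for the least $n$ such that some CT space of dimension $n$ realizes $G$.

A realization is thus a placement that ranks every link above every non-link.

### 3.2. Weighted Hierarchies

A *hierarchy* is a family of node sets $C$, called clusters, any two of which are nested or disjoint, with weights $\omega_C\ge0$. Its *similarity* is the positive semidefinite matrix $\sum_C\omega_C\mathbf 1_C\mathbf 1_C^\top$. A matrix $S$ *separates* $G$ if, for some $t$, it exceeds $t$ on all links and is below $t$ on all non-links.

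**Lemma 3.2.** *$\dim_{CT}(G)$ is the least $n\ge1$ such that the sum of the similarities of $n$ hierarchies separates $G$. It is attained with $b=2$ and with distinct nodes on distinct leaves in every coordinate.*

## 4. Theoretical Bounds for Anti-Modular Networks

Section 4.1 bounds cancellation in any product of trees. Section 4.2 determines the dimension of $K_{a,a}$, and Section 4.3 turns to approximation error. Proofs are collected in Appendix A.

### 4.1. Bound for Arbitrary Trees

**Theorem 4.1.** *Let $X$ and $Y$ be disjoint sets of $a$ nodes each. Place every node at a vertex in each of $n$ finite trees with nonnegative edge lengths, and let $d=d_1+\dots+d_n$ be the sum of the tree distances. Suppose that real numbers $r_u$ satisfy*
$$d(x,y)\le r_x+r_y\quad(x\in X,\ y\in Y),$$
$$d(u,w)\ge r_u+r_w\quad(u\ne w\text{ on the same side}).$$
*If $a>n^2+32n^{3/2}$, then every same-side inequality is an equality. Moreover, there are numbers $\rho_i(u)$ such that $d_i(u,w)=\rho_i(u)+\rho_i(w)$ for every $i$ and every same-side pair.*

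The radii $r_u$ allow for degree correction. Thresholding the link probability of leaf matching (Gao et al., Eq. 4) gives $r_u=c\log\deg(u)$. Hence that model cannot rank perfectly any network containing an induced $K_{a,a}$ with $a>n^2+32n^{3/2}$, at any height.

Gao et al. describe modules through permutation symmetry. Theorem 4.1 tells us when symmetry of the average reflects symmetry in the trees.

**Corollary 4.2.** *Suppose that every permutation of a set of more than $n^2+32n^{3/2}$ points in an $n$-dimensional CT space preserves distances. Then the points are equidistant in each coordinate separately. For every prime power $q$, the conclusion fails for some set of $q^2$ points with $n=q+1$.*

### 4.2. Bounds for the Complete-Tree Space

**Theorem 4.3.** *$\dim_{CT}(K_{a,a})=(1+o(1))\sqrt a$. When $a$ is the square of a prime power,*
$$\sqrt a-16a^{1/4}\le\dim_{CT}(K_{a,a})\le\sqrt a+12a^{1/4}.$$

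This uses tall trees. To measure the role of height, let $A(M)$ be the largest $a$ such that the metric space $M$ realizes $K_{a,a}$.

**Theorem 4.4.** *The CT space $M$ with parameters $b,h,n$ satisfies*
$$\frac n{64}\min\Big\{n,\frac h{\log_b(bh)}\Big\}\le A(M)\le n\min\{33n,h\}.$$
*In particular, $A(M)=\Theta(n\min\{n,h\})$ when $b\ge h$.*

Height therefore substitutes for dimension until the two are about equal, and then stops helping. For the default choice $b=2$, $h\approx\log_2(2a)$ of leaf matching, the number of trees needed lies between $a/h$ and $O(a\log h/h)$.

### 4.3. Approximation Error of the Complete-Tree Space and Others

**Proposition 4.5.** *Suppose that $A=A(M)$ is finite and $a\ge2A$. Over all placements in $M$ and all thresholds, the least fraction of misclassified pairs of $K_{a,a}$ lies between $1/(8A)$ and $1/A$.*

*This error is $\Theta(n^{-2})$ for CT spaces with $h/\log_b(bh)\ge n$. It is $\Theta(n^{-1})$ for Euclidean, spherical, and hyperbolic spaces of dimension $n$.*

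## 5. Module Subtraction

### 5.1. Signed Block Effects

Cluster weights are nonnegative, but cancellation lets us simulate negative ones.

**Lemma 5.1.** *Partition $v$ nodes into $m$ blocks, write $[u]$ for the block of $u$, and let $W$ be any real symmetric $m\times m$ matrix. There are at most $4(\sqrt v+m)+1$ hierarchies and a constant $t$ such that the total similarity is $t+W_{[u],[w]}$ for all $u\ne w$.*

### 5.2. Block Patterns

Let $H$ be a graph on $m$ vertices, with loops allowed. The network $H[a]$ replaces each vertex by a block of $a$ nodes and links two nodes when their blocks are adjacent. Looped vertices become cliques, and loopless vertices become independent sets.

**Theorem 5.2.** *Fix $H$. If two loopless vertices of $H$ are adjacent, then $\dim_{CT}(H[a])=\Theta(\sqrt a)$. Otherwise $\dim_{CT}(H[a])\le m+1$ for all $a$.*

Among block patterns, $K_{a,a}$ is thus the only obstruction to bounded dimension.

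### 5.3. Arbitrary Networks

**Theorem 5.3.** *Every graph on $v$ nodes has CT dimension at most $(1/2+o(1))\,v/\log_2v$. Almost every graph has CT dimension at least $(1/2-o(1))\,v/\log_2v$.*

The construction covers the links by bicliques and makes each biclique a cluster. This creates false similarity within each side of a biclique. We confine the false similarity to a few blocks and remove it with Lemma 5.1.

## 6. Conclusion and Discussion

Averaging $n$ hierarchies can erase or reverse modularity on about $n^2$ points, and no more. Table 1 summarizes the consequences.

*Table 1.* Dimension needed for exact realization. The first two rows come from the work cited in Section 2.

| Space | $K_{a,a}$ | Worst network on $v$ nodes |
|---|:---:|:---:|
| Euclidean | $\Theta(a)$ | $\Theta(v)$ |
| CT, height one | $a$ | $\Theta(v)$ |
| CT, unrestricted height | $(1+o(1))\sqrt a$ | $(1/2+o(1))\,v/\log_2v$ |

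For binary trees, Theorem 4.4 leaves a gap of order $\log h$. Theorems 5.2 and 5.3 allow unrestricted height. All our results concern which placements exist, and we do not claim that leaf matching finds them.

## A. Theoretical Proofs

### A.1. Lemma 3.2

In one coordinate, take the classes of nodes sharing a prefix of length $1,\dots,h$, each with weight one, adding weights when classes coincide. They form a hierarchy with similarity $\ell$. So a realization in dimension $n$ gives $n$ hierarchies whose sum separates $G$.

Conversely, take a hierarchy with similarity $S_i$, and add any missing singletons with weight zero. Give its clusters distinct binary names of equal length. For a node $u$, list the clusters containing $u$ from largest to smallest. For each, write its name followed by $\lfloor R\omega_C\rfloor$ zeros. Pad the words of all coordinates to a common length.

The lists of distinct nodes $u,w$ agree on the clusters containing both and differ at the next entry. Their words are therefore distinct, with common prefix length $RS_i(u,w)+O(1)$ as $R\to\infty$. If $\sum_iS_i$ separates $G$, a large $R$ gives a realization. ∎

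### A.2. Theorem 4.1

Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Note that $a>33$.

**Step 1: root at centroids.** In each tree, move every node to its own new leaf, attached by an edge of length zero. Root the tree at a centroid, that is, a vertex each of whose branches contains at most $a$ of the $2a$ nodes. The root is not a new leaf, so the branches partition the nodes.

Each edge with at least two nodes below it defines a cluster, weighted by the edge length. Merge equal clusters by adding weights. Let $S_i$ be the resulting similarity in tree $i$, let $S=\sum_iS_i$, and let $\rho_i(u)$ be the distance from $u$ to the root. For $u\ne w$,
$$d_i(u,w)=\rho_i(u)+\rho_i(w)-2S_i(u,w).$$
With $\beta_u=\frac12\big(\sum_i\rho_i(u)-r_u\big)$, the hypotheses become
$$S(x,y)\ge\beta_x+\beta_y\ \text{ across sides},\qquad 0\le S(u,w)\le\beta_u+\beta_w\ \text{ within sides}.\tag{1}$$

Summing within a side shows that its total $\beta$ is nonnegative. If $\sum_u\beta_u=0$, then $S(u,w)=\beta_u+\beta_w=0$ on every same-side pair, and both conclusions follow. Otherwise, rescale so that $\sum_u\beta_u=1$. We derive a contradiction.

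By (1), each side has at most one negative $\beta_u$. If that value is $-\gamma$, the other values on its side are at least $\gamma$, so the side sums to at least $(a-2)\gamma\ge\gamma$. Hence
$$\sum_u\beta_u^-\le1,\qquad\sum_u\beta_u^+\le2.\tag{2}$$

**Step 2: trim two-node clusters.** Call a pair $u\ne w$ *light* if $S(u,w)\le\beta_u+\beta_w$. All same-side pairs are light. Process the clusters $\{x,y\}$ with $x\in X$, $y\in Y$ one at a time. Lower the weight of each until it is zero or the pair is light, and discard clusters of weight zero.

Each reduction changes the similarity of only one pair of distinct nodes, so (1) persists. From now on, $S_i$ and $S$ denote the trimmed matrices. Every remaining cluster contains a light pair.

**Step 3: bound the total slack.** Put $\Sigma=\operatorname{tr}S$ and $E=S-\beta\mathbf 1^\top-\mathbf 1\beta^\top$, so that $\operatorname{tr}E=\Sigma-2$. The vector $z=\mathbf 1_X-\mathbf 1_Y$ sums to zero. By (1),
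$$0\le z^\top Sz=z^\top Ez=\Sigma-2-\sum_{u\ne w}|E_{uw}|.\tag{3}$$
This has two consequences. First, $\mathbf 1^\top E\mathbf 1\ge0$, and so
$$\mathbf 1^\top S\mathbf 1\ge4a.\tag{4}$$
Second, $\sum_uE_{uu}^+\le\Sigma+2$ by (2). Together with (3), this gives
$$g^*Eg\le2\Sigma\quad\text{for every complex vector }g\text{ with all }|g_u|\le1.\tag{5}$$

**Step 4: bound the mass of one tree.** No branch of tree $i$ contains more than half of the nodes. The branch sizes are therefore the side lengths of a closed, possibly degenerate, plane polygon. The directions of its sides give a complex vector $g$ that is constant on each branch, with $|g_u|=1$ and $\sum_ug_u=0$.

Every cluster of tree $i$ lies in one branch, and every $S_j$ is positive semidefinite. Thus
$$\mathbf 1^\top S_i\mathbf 1=g^*S_ig\le g^*Sg=g^*Eg\le2\Sigma.$$
Summing over $i$ and using (4), we obtain
$$2a\le n\Sigma.\tag{6}$$

**Step 5: bound the trace.** Let $\bar\beta=1/(2a)$ and $\varepsilon=\sum_u(\beta_u-\bar\beta)^+$. By (2), $\varepsilon\le2$. Fix a tree $i$ and a number $\tau>0$. Call a node $u$ *high* if $\beta_u>\bar\beta+\tau/2$. Call a cluster of tree $i$ *deep* if the clusters of that tree containing it, itself included, have total weight above $2\bar\beta+\tau$.

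A light pair inside a deep cluster has a high member. So a deep cluster contains at least one high node, and at most one non-high node from each side. At least a third of its nodes are therefore high. The maximal deep clusters partition the set $\{u:S_i(u,u)>2\bar\beta+\tau\}$, which gives
$$\#\{u:S_i(u,u)>2\bar\beta+\tau\}\le3\,\#\{u:\beta_u>\bar\beta+\tau/2\}.$$
Integrating over $\tau>0$ yields $\operatorname{tr}S_i\le2+6\varepsilon$. With (6),
$$\Sigma\le14n,\qquad a\le n^2(1+3\varepsilon).\tag{7}$$

**Step 6: the $\beta_u$ are nearly equal.** Let $P=\{u:\beta_u>\bar\beta\}$. By (2), $\sum_{u\in P}\beta_u=|P|\bar\beta+\varepsilon\le2$. Set
$$g=\big(|P|\bar\beta+\varepsilon/2\big)\mathbf 1-\mathbf 1_P.$$
Then $|g_u|\le2$, $\mathbf 1^\top g=a\varepsilon$, and $\beta^\top g=-\varepsilon/2$. Applying (5) to $g/2$,
$$0\le g^\top Sg=g^\top Eg-a\varepsilon^2\le8\Sigma-a\varepsilon^2.$$
Hence $\varepsilon^2\le112n/a<112/n$, and so $3\varepsilon<32/\sqrt n$. Now (7) gives $a<n^2+32n^{3/2}$, a contradiction. ∎

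### A.3. Corollary 4.2

All pairwise distances in the set equal some $\delta$. Each coordinate of $d_{CT}$ is a tree distance, with edges of length $1/(2nh)$. Apply Theorem 4.1 with $X$ and $Y$ two copies of the set and $r_u=\delta/2$. It gives $d_i(u,w)=\rho_i(u)+\rho_i(w)$ for distinct points.

Take three points with $\rho_i(u)\le\rho_i(w)\le\rho_i(x)$. The ultrametric inequality $d_i(w,x)\le\max\{d_i(u,w),d_i(u,x)\}$ forces $\rho_i(w)=\rho_i(u)$. So $\rho_i$ is minimal at all points but at most one. There are more than $n$ points, so some point minimizes every $\rho_i$. Equidistance gives $\sum_i\rho_i(u)=\delta/2$ for all $u$. Hence every point minimizes every $\rho_i$, and each $d_i$ is constant on distinct pairs.

For the example, take the points of $\mathbb F_q^2$ with $b=q$ and $h=1$. Each of the $q+1$ coordinates records the line through the point in one parallel class. Two distinct points agree in exactly one coordinate. ∎

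### A.4. Theorem 4.3

Write $D(a)=\dim_{CT}(K_{a,a})$. This function is nondecreasing.

**Lower bound.** A realization satisfies the hypotheses of Theorem 4.1 with $r_u=\theta/2$ and strict same-side inequalities. Thus $a\le n^2+32n^{3/2}\le(n+16\sqrt n)^2$. Either $n\ge\sqrt a$, or $n\ge\sqrt a-16\sqrt n\ge\sqrt a-16a^{1/4}$.

**Upper bound.** We claim that for every prime power $q$,
$$D(q^2)\le q+2D(q).\tag{8}$$
Let $S$ be a sum of $D(q)$ similarities that separates $K_{q,q}$ at a threshold $t$, which is necessarily positive. Index its nodes by $\{0,1\}\times\mathbb F_q$, where the first entry is the side. Index the nodes of $K_{q^2,q^2}$ by $(s,i,j)\in\{0,1\}\times\mathbb F_q^2$. For a large $R$, use three groups of hierarchies.

1. Pull back the $D(q)$ hierarchies along $(s,i,j)\mapsto(s,i)$.
2. For each $i$, put a copy of them on the nodes $(\cdot,i,\cdot)$, with weights multiplied by $R$. Different values of $i$ use disjoint nodes, so this takes $D(q)$ hierarchies in total.
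3. For each $\lambda\in\mathbb F_q$, partition the nodes by the value of $j+\lambda i$, with weight $Rt$.

Consider distinct nodes $(s,i,j)$ and $(s',i',j')$. If $i\ne i'$, exactly one $\lambda$ puts them together, and their total similarity is
$$Rt+S\big((s,i),(s',i')\big).$$
If $i=i'$, it is
$$R\,S\big((s,j),(s',j')\big)+Rtq\,\mathbb 1[j=j']+O(1),$$
where the last term does not depend on $R$. The middle term is nonzero only on links. In both cases, the threshold $Rt+t$ classifies the pair correctly for large $R$. This proves (8).

Splitting $K_{q,q}$ into perfect matchings gives $D(q)\le q$. Taking $q$ to be a power of two in $[\sqrt a,2\sqrt a]$ then gives $D(a)\le6\sqrt a$ for all $a$. A second use of (8) yields $D(q^2)\le q+12\sqrt q$. For general $a$, the prime number theorem supplies a prime $q\ge\sqrt a$ with $q=(1+o(1))\sqrt a$. ∎

### A.5. Theorem 4.4

**Upper bound.** Theorem 4.1 gives $A(M)\le33n^2$. The other bound follows the argument of David et al. Suppose $K_{a,a}$ is realized with $a\ge2$, and let $S$ be the sum of the common prefix lengths. This matrix is positive semidefinite with diagonal $nh$. For some integer $t\ge1$, it is at least $t$ on links and at most $t-1$ on non-links. With $z$ the vector of side signs,
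$$0\le z^\top Sz\le2anh+2a(a-1)(t-1)-2a^2t\le2a(nh-a).$$

**Lower bound.** The case $n=1$ is trivial. Otherwise choose the following parameters.

- Let $q$ be the largest power of two with $2q-2\le n$. Then $q>n/4$.
- Let $b'$ be the largest power of two at most $b$, and let $m$ be the least positive integer with $(b')^m\ge h$. Then $m\le h$ and, since $b'\ge\sqrt b$, also $m\le2\log_b(bh)$.
- Let $2^\nu$ be the largest power of two at most $\min\{q,h/m\}$, allowing $\nu=0$.

Encode $\mathbb F_2^\nu$ linearly and injectively by words of $m$ letters from $\mathbb F_2^{\log_2b'}$, padded with zeros to length $h$. The words of $j$ and $j'$ have common prefix length $L(j-j')$, where $L(0)=h$ and $L\le m-1$ elsewhere. Fix an $\mathbb F_2$-linear surjection $\phi:\mathbb F_q\to\mathbb F_2^\nu$ and a nonzero linear functional $\chi_0:\mathbb F_q\to\mathbb F_2$.

The nodes are the pairs $(i,j)\in\mathbb F_q\times\mathbb F_2^\nu$, and the side of $(i,j)$ is $\chi_0(i)$. We use $2q-2$ coordinates and leave any others constant.

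For each $\lambda\in\mathbb F_q$, one coordinate holds the word of $j+\phi(\lambda i)$. When $i\ne i'$, the difference of these values for $(i,j)$ and $(i',j')$ is equidistributed as $\lambda$ varies. The total prefix length is then the constant
$$\Lambda=q2^{-\nu}\sum_jL(j)\ge qh2^{-\nu}\ge qm.$$
For distinct nodes with $i=i'$, it is at most $q(m-1)$.

For each linear functional $\chi\notin\{0,\chi_0\}$, one coordinate holds $h-1$ zeros followed by $\chi(i)$. Apart from a common constant, these coordinates contribute the number of such $\chi$ that vanish at $i-i'$.

Ignoring common constants, the total is $\Lambda+q/2-1$ on links. It is $\Lambda+q/2-2$ on non-links with $i\ne i'$, and at most $qm-2$ on non-links with $i=i'$. We have realized $K_{a,a}$ with $a=q2^\nu/2\ge(q/4)\min\{q,h/m\}$, which gives the stated bound. ∎

### A.6. Proposition 4.5

Distribute each side of $K_{a,a}$ evenly over the corresponding side of a realization of $K_{A,A}$. Only pairs assigned to the same node are misclassified. Each node lies in at most $a/A$ such pairs, so the error is at most $1/A$.

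Suppose some placement has error below $1/(8A)$. Sample $2A$ nodes from each side without replacement. Each pair survives with probability at most $(2A/a)^2$, so the expected number of misclassified pairs in the sample is below $A$. Choose a sample with at most $A-1$ such pairs and delete one endpoint of each. What remains contains a realization of $K_{A+1,A+1}$, a contradiction.

Theorem 4.4 now gives the claim for CT spaces. For the other three spaces we need $A=\Theta(n)$. The Euclidean case is due to Maehara (1984; 1991). A sufficiently small copy of a Euclidean realization transfers to the sphere and to hyperbolic space, since the finitely many comparisons between links and non-links are strict.

For the upper bound in these two spaces, we use a standard Radon argument. The condition $d(p,p')\le\theta$ has the form $\langle\hat p,\hat p'\rangle\ge t$ with $\hat p\in\mathbb R^{n+1}$. On the sphere, take $\hat p=p$. In the hyperboloid model, take $\hat p=(\sqrt{\cosh\theta},p_1,\dots,p_n)/p_0$ and $t=1$.

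If $a\ge n+3$, Radon's theorem gives a point $\xi$ in the convex hulls of two disjoint subsets of one side. Hence $\|\xi\|^2<t$. The other side likewise gives $\eta$ with $\|\eta\|^2<t$. The links give $\langle\xi,\eta\rangle\ge t$, so $\|\xi-\eta\|^2<0$, which is impossible. Thus $A\le n+2$. ∎

### A.7. Lemma 5.1

Adding a constant to $W$ only changes $t$, so assume that its entries are nonnegative. Take a power of two $q$ with $\sqrt v+m\le q\le2(\sqrt v+m)$. Cut each block into as few *columns* of at most $q$ nodes as possible. There are at most $v/q+m\le q$ columns. We can therefore label the nodes injectively by $(i,j)\in\mathbb F_q^2$, with $i$ naming the column. Write $W(i,i')$ for the entry of $W$ at the blocks of columns $i$ and $i'$.

For each $\sigma\in\mathbb F_q$, form a hierarchy whose clusters are the unions of two distinct columns with $i+i'=\sigma$, weighted by $W(i,i')$. Together these contribute $W(i,i')$ between distinct columns, and some constant $c_i$ within column $i$.

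For each $\lambda\in\mathbb F_q$, partition the nodes by $j+\lambda i$, with weight $t$. These contribute $t$ between columns and zero between distinct nodes of one column.

Finally, add the partition into columns, giving column $i$ the weight $t+W(i,i)-c_i$. This is nonnegative for large $t$. The $2q+1$ hierarchies have the required sum. ∎

### A.8. Theorem 5.2

If two loopless vertices are adjacent, $H[a]$ contains an induced $K_{a,a}$. Theorem 4.3 gives the lower bound. Lemma 5.1, applied to the adjacency matrix of $H$, gives the upper bound.

Otherwise, collapse each looped block to one node. It suffices to realize the collapsed graph, because the nodes of a looped block can share a point. Number its nodes $1,\dots,v$, with the collapsed blocks first. Each node then has at most $m$ earlier neighbors. Put $R_u=(m+1)^u$.

For $i=1,\dots,m$, build words of length $R_v+1$ over $\{1,\dots,v\}$, in node order. If $u$ has an $i$th earlier neighbor, copy the first $R_u$ letters of that neighbor's word and fill the rest with the letter $u$. Otherwise use the letter $u$ throughout.

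Let $w<u$. If $w$ is the $i$th earlier neighbor of $u$, their common prefix has length $R_u$. If not, their words differ at position $R_{u-1}+1$, where the word of $w$ has the letter $w$ and the word of $u$ does not.

Add one hierarchy with clusters $\{1,\dots,u\}$ of weight $R_{u+1}-R_u$, for $u<v$. It contributes $R_v-R_u$ to the pair $w<u$. The total is at least $R_v$ on links, and at most $R_v-R_u+mR_{u-1}<R_v$ on non-links. ∎

### A.9. Theorem 5.3

Put $L=\log_2v$.

**Lower bound.** Singleton clusters do not affect separation. The other clusters of a hierarchy lie among the $v-1$ internal clusters of some rooted binary tree on the nodes. There are $(2v-3)!!\le(2v)^v$ such trees.

Once $n\le v$ trees are fixed, the graph is determined by the strict signs of $\binom v2$ linear forms in the weights and the threshold. These are at most $nv$ variables. The standard bound on regions of a hyperplane arrangement allows at most $\sum_{j\le nv}\binom{v^2}j\le(ev/n)^{nv}$ sign patterns. So at most $(2ev^2/n)^{nv}$ graphs have CT dimension at most $n$. For fixed $0<\delta<1/2$ and $n=\lfloor(1/2-\delta)v/L\rfloor$, this is $2^{(1/2-\delta+o(1))v^2}$, a vanishing fraction of all graphs.

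**Upper bound.** Split the nodes into $m$ blocks of size at most $\lceil v/m\rceil$, where $m\sim L^2$ is odd. Arrange the blocks in a circle. Cut each into as few *packets* as possible of size at most $\kappa=\lfloor L-7\log_2L\rfloor$.

Make each node *responsible* for the packets in the $(m-1)/2$ blocks that follow its own. For any two nodes in different blocks, one is responsible for the other's packet. Each node is responsible for at most $N$ packets, for some integer $N=(1+o(1))v/(2L)$.

Run $n=\lceil(1+3/L)N\rceil$ independent rounds. In each round, every packet $Q$ is independently *active* with probability $1/L$. An active packet draws a uniform block and an independent uniform subset $Q'\subseteq Q$. It makes an *offer* to $u$ if it draws the block of $u$ and $Q'$ is the set of neighbors of $u$ in $Q$. A round is *free* for $u$ if the packet containing $u$ is inactive.

We claim that, with probability $1-o(1)$, every node can match the packets for which it is responsible to distinct free rounds in which they make it an offer.

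Fix $u$. By the Chernoff bound, it has at least $n(1-2/L)\ge N$ free rounds, except with probability at most $e^{-n/(3L)}$. Condition on the behavior of its own packet and keep $N$ free rounds. Offers to $u$ from the other packets are independent across packets and rounds. Each has probability at least $p=2^{-\kappa}/(mL)$, and $pN=\Omega(L^3)$.

By Hall's theorem, the matching fails only if some $j$ packets make no offer to $u$ in some $N-j+1$ of these rounds. With $s=\min\{j,N-j+1\}$, there are at most $N^{2s}$ choices of the two sets, and $j(N-j+1)\ge sN/2$. The failure probability is therefore at most
$$2\sum_{s\ge1}\big(N^2e^{-pN/2}\big)^s=o(1/v).$$
A union bound over $u$ proves the claim. Fix a successful outcome and the matchings.

Each round defines a hierarchy. For every active packet $Q$, form a cluster of weight one from $Q'$ and the nodes that matched $Q$ to this round. These clusters are disjoint, since a node matches at most one packet to a round, and none when its own packet is active.

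The nodes that join $Q'$ lie in one block and are linked to all of $Q'$. So nodes in different blocks share a cluster only if they are linked. Conversely, the responsible endpoint of any link between blocks shares a cluster with the other endpoint. Between blocks, the total similarity is thus at least one on links and zero on non-links. Within blocks it lies in $[0,n]$.

Use Lemma 5.1 to add $t-n$ within blocks and $t$ between blocks. Then split the links within blocks into at most $\lceil v/m\rceil$ matchings, which is possible because the complete graph on $s$ nodes has a proper edge coloring with $s$ colors. Add each matching as a hierarchy with weights $n+1$.

The total similarity is now at least $t+1$ on every link and at most $t$ on every non-link. The number of hierarchies is
$$n+O(\sqrt v+m)+\lceil v/m\rceil=(1/2+o(1))\,v/\log_2v,$$
and Lemma 3.2 completes the proof. ∎
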